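# Row-wise Fusion Regularization: A Short Proof of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Zheng (2025) state that, with probability tending to one, the oracle least-squares estimator is a local minimizer of their Sparse Row-wise Fusion (SROF) objective. We prove this property from one exact identity and two union bounds. The argument needs no KKT lemma, intermediate estimator or Taylor remainder. One correction is unavoidable, because the printed theorem omits a margin in its gap condition and is false without it. We give a sufficient margin whose order cannot be reduced in general. For MCP and SCAD with continuous noise, we also give a necessary and sufficient condition for the oracle property under the original regularity conditions. Asymptotic normality follows in a few lines.

**Keywords:** Personalized federated learning, Row-wise fusion regularization, Oracle property, Concave penalty

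## 1. Introduction

In personalized federated regression, two clients may share the effect of one predictor and differ on the next. The SROF estimator of Zhou et al. (2025) exploits this by penalizing both the rows of each client's coefficient matrix and the differences of corresponding rows across clients. Its main statistical guarantee is their Theorem 2, the *oracle property*: the least-squares estimator that knows the true clusters and zero rows is a local minimizer with probability tending to one.

This paper proves the oracle property by expanding the objective at the oracle estimator itself. The expansion is exact, and each of its terms is nonnegative once certain residual correlations are small.

**Challenge.** The two penalties overlap, and neither splits over the coordinates of a row. Moreover, the permitted tuning parameters can be smaller than the gradient at a single client, so a client-by-client comparison fails. We spread each client's gradient over the members of its cluster. The fusion penalty then absorbs the pairwise differences, and the sparsity penalty absorbs what remains.

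**Our Contributions.**

1. **A short proof.** Lemma 1 gives the expansion, and Theorem 1 derives the oracle property from it. The complete argument is Appendix B, which cites no outside result. It also gives strict minimality and finite-sample bounds.
2. **The exact scope of the theorem.** Proposition 2 shows that the printed statement is false, so we cannot prove it verbatim. Proposition 1 shows that our criterion loses nothing for MCP and SCAD with continuous noise: it holds whenever the oracle property does.
3. **Inference.** Theorem 2 recovers asymptotic normality, with a corrected variance estimator.

### 1.1. Related Work and Our Distinctions

**Concave pairwise fusion.** The standard proof is due to Ma and Huang (2017). It compares a nearby parameter with its cluster average, and then compares that average with the oracle estimator. We borrow their use of within-cluster pairwise differences. Their comparison bounds the gradient throughout a neighborhood of the truth, whereas ours needs it at one point. Yang et al. (2019) combine fusion with sparsity for scalar responses, and Zhou et al. (2025) treat vector responses. Recent oracle theorems cover censored data (Xu et al. 2026) and federated tail index regression (Geng et al. 2026). The latter includes an additive margin in its gap condition.

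**Direct verification at the oracle.** For sparsity alone, Kim et al. (2008) and Fan et al. (2014) check that the oracle estimator has large coefficients and small residual correlations. Our two probability bounds follow their pattern. In convex clustering, Panahi et al. (2017) and Sun et al. (2021) certify optimality with explicit subgradients on the pairs within each cluster. Our identity is a primal counterpart of that construction. With concave penalties a subgradient equation by itself gives only stationarity, while the identity gives the required inequality for both penalties at once.

## 2. Problem Formulation

Section 2.1 defines the objective and the oracle estimator. Section 2.2 recalls the original theorem and its proof.

### 2.1. Model

Client $m\in\{1,\dots,M\}$ holds $n_m$ observations, and $n=\sum_m n_m$. Its model is
$$
\mathbf Y_m=\mathbf X_m\Theta_m^*+\mathcal E_m,\qquad \Theta_m^*\in\mathbb R^{p\times q},
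$$
where the rows of $\mathbf Y_m$, $\mathbf X_m$ and $\mathcal E_m$ have been divided by $\sqrt{n_m}$. The design is fixed. Put $\mathbf X=\operatorname{diag}(\mathbf X_1,\dots,\mathbf X_M)$, and stack the other matrices into $\mathbf Y$, $\mathcal E$ and $\Theta$. Write $\Theta_{m(j)}\in\mathbb R^q$ for row $j$ of $\Theta_m$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The SROF objective is
$$
Q(\Theta)=\frac{\|\mathbf Y-\mathbf X\Theta\|^2}{2M}
+\sum_{j=1}^p\sum_{m=1}^M p_{\lambda_1}(\|\Theta_{m(j)}\|)
+\sum_{j=1}^p\sum_{m<m'}p_{\lambda_2}(\|\Theta_{m(j)}-\Theta_{m'(j)}\|).
$$
The penalty $p_\lambda$ has slope $\lambda$ at the origin and is constant on $[a\lambda,\infty)$. The main examples are SCAD (Fan and Li 2001) and MCP (Zhang 2010) with concavity parameter $a$.

**Row-wise clusters.** For each variable $j$, partition the clients by the value of $\Theta^*_{m(j)}$. A *cluster* $G$ is a block of one of these partitions, labeled by its variable, and $\Xi_G^*$ is its common row. The cluster is *null* if $\Xi^*_G=0$ and *active* otherwise. There are $S$ clusters, of which $s_k\ge1$ are active. Set
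$$
g=\min_G|G|,\quad N_{\min}=\min_G\sum_{m\in G}n_m,\quad
d_n=\tfrac12\min_{G\text{ active}}\|\Xi^*_G\|,\quad
b_n=\min_{G\sim G'}\|\Xi_G^*-\Xi_{G'}^*\|.
$$
Here $G\sim G'$ means distinct clusters of the same variable, and an empty minimum is $\infty$.

**Oracle estimator.** For a cluster $G$ of variable $j$ and a client $m\in G$, let $x_m\in\mathbb R^n$ be the column of $\mathbf X$ indexed by $(m,j)$. We suppress $j$ because $G$ determines it. Let $x_G=\sum_{m\in G}x_m$, and let $\mathbb X_1$ have the columns $x_G$ for active $G$. Define
$$
\widetilde\Xi=(\mathbb X_1^\top\mathbb X_1)^{-1}\mathbb X_1^\top\mathbf Y .
$$
Denote its rows by $\widetilde\Xi_G$, and put $\widetilde\Xi_G=0$ for null $G$. The oracle estimator $\widetilde\Theta$ assigns the row $\widetilde\Xi_G$ to every client in $G$.

### 2.2. Background on the SROF Oracle Theorem

Theorem 2 of Zhou et al. (2025) assumes regularity conditions (C1)–(C5), recalled in Appendix A, together with
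$$
2d_n>a\lambda_1,\qquad b_n>a\lambda_2,\qquad \lambda_2\gg\sqrt{q/N_{\min}}. \tag{1}
$$
Their $\gamma$ and $\lambda$ are $\lambda_1$ and $\lambda_2$ here. The conclusion is
$$
\Pr(\widetilde\Theta\text{ is a local minimizer of }Q)\to1. \tag{2}
$$

Their proof has three stages. The first derives first- and second-order KKT conditions, with sufficiency referred to Fan and Lv (2011). The second constructs a penalized estimator with known clusters and finds its rate. The third compares a parameter with its cluster average through three Taylor terms on two neighborhoods. That stage uses $b_n-2\tau\sqrt{q/N_{\min}}>a\lambda_2$ for a large constant $\tau$, which (1) does not imply.

## 3. Row-wise Fusion Analysis: An Exact Expansion

A single deterministic lemma replaces these three stages.

**Notation.** Call $\widetilde\Theta$ *separated* if
$$
\|\widetilde\Xi_G\|>a\lambda_1\ \text{ for all active }G,\qquad
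\|\widetilde\Xi_G-\widetilde\Xi_{G'}\|>a\lambda_2\ \text{ for all }G\sim G'. \tag{3}
$$
These are the first two inequalities of (1), with the oracle estimator in place of the truth.

Let $P$ be the orthogonal projection onto the column space of $\mathbb X_1$. The oracle residual is $R=\mathbf Y-\mathbf X\widetilde\Theta=(I-P)\mathcal E$. For $m\in G$, define the residual correlations
$$
z_m=\frac{R^\top x_m}{M|G|},\qquad z_G=\sum_{m\in G}z_m=\frac{R^\top x_G}{M|G|}.
$$
For a perturbation $U\in\mathbb R^{Mp\times q}$, write $u_m=U_{m(j)}$, where $j$ is again the variable of $G$. Put $\lambda_*=\min\{\lambda_1,\lambda_2/2\}$.

**Lemma 1 (Exact expansion).** *Suppose that (C1) holds, $\mathbb X_1$ has full column rank, and $\widetilde\Theta$ is separated. Then, for all sufficiently small $U$,*
$$
\begin{aligned}
Q(\widetilde\Theta+U)-Q(\widetilde\Theta)=\frac{\|\mathbf XU\|^2}{2M}
&+\sum_G\sum_{m,m'\in G}\Big\{\tfrac12p_{\lambda_2}(\|u_m-u_{m'}\|)-\langle z_m,u_m-u_{m'}\rangle\Big\}\\
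&+\sum_{G\text{ null}}\sum_{m\in G}\Big\{p_{\lambda_1}(\|u_m\|)-\langle z_G,u_m\rangle\Big\}.
\end{aligned}\tag{4}
$$
*If also every $z_m$ and every $z_G$ has norm less than $\lambda_*$, then $\widetilde\Theta$ is a strict local minimizer of $Q$.*

The vectors $z_m$, $z_G$ and $\widetilde\Xi_G-\Xi_G^*$ are fixed linear functions of the noise. All that remains is to bound their tails.

## 4. Statistical Consistency: The Oracle Property

We first state the results and then show that their hypotheses are needed. Limits are taken as $n\to\infty$.

### 4.1. Theoretical Results

**Oracle consistency.** Define the margin and the noise level by
$$
\Delta_n=\min\{2d_n-a\lambda_1,\ b_n-a\lambda_2\},\qquad r_n=\sqrt{q\ln(2s_k)/N_{\min}}.
$$

**Theorem 1.** *Suppose that (C1)–(C5) hold.*

*(a) The probability that $\widetilde\Theta$ is separated but is not a strict local minimizer of $Q$ tends to zero.*

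*(b) If $\Delta_n/r_n\to\infty$, then with probability tending to one $\widetilde\Theta$ is separated and is a strict local minimizer of $Q$. In particular, (2) holds.*

By (3), this local minimizer has exactly the true clusters and zero rows. The result can also be put in the form of (1).

**Corollary 1.** *Suppose that (C1)–(C5) hold and that, for some constant $a'>a$,*
$$
2d_n>a'\lambda_1,\qquad b_n>a'\lambda_2,\qquad \lambda_2\gg r_n .
$$
*Then (2) holds. The last requirement is that of (1) when $s_k$ is bounded. It is automatic when $n\gtrsim Mg$, for example when $M$ is bounded.*

**Asymptotic distribution.** Let $\widehat\Theta$ be an estimator with $\Pr(\widehat\Theta=\widetilde\Theta)\to1$, such as the local minimizer in Theorem 1(b). Let $\widehat\Xi,\Xi^*\in\mathbb R^{s_k\times q}$ collect the averages of the rows of $\widehat\Theta$ and $\Theta^*$ over the active clusters.

**Theorem 2.** *Suppose that (C1)–(C5) hold and that the entries of $\mathcal E$ are independent, with mean zero and a fixed variance $\sigma^2>0$. Put $\widehat\sigma^2=\|\mathbf Y-\mathbf X\widehat\Theta\|^2/(nq)$. For deterministic unit vectors $a_n\in\mathbb R^{s_k}$ and $c_n\in\mathbb R^q$,*
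$$
\frac{a_n^\top(\widehat\Xi-\Xi^*)c_n}{\widehat\sigma\,\{a_n^\top(\mathbb X_1^\top\mathbb X_1)^{-1}a_n\}^{1/2}}\xrightarrow{D}\mathcal N(0,1).
$$

This corresponds to Theorem 3 of Zhou et al. (2025). They divide the residual sum of squares by $n$, which estimates $q$ times the noise variance.

### 4.2. Necessity of the Hypotheses

**Separation is necessary.** Theorem 1(a) has a converse for the standard penalties.

**Proposition 1.** *Suppose that (C1)–(C5) hold, each penalty is MCP or SCAD with parameter $a$, and $\mathcal E$ has a density. Then, almost surely, $\widetilde\Theta$ is separated whenever it is a local minimizer. Hence*
$$
\Pr(\widetilde\Theta\text{ is a local minimizer of }Q)=\Pr(\widetilde\Theta\text{ is separated})+o(1).
$$

In this setting, Theorem 1(a) therefore yields (2) for every sequence of models in which (2) is true.

**The margin cannot be dropped.** Condition (1) does not guarantee separation.

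**Proposition 2.** *For MCP or SCAD, there are two sequences of Gaussian models that satisfy (1) and all of the original conditions (C1)–(C5), with the following properties.*

*(i) In the first, there are two clusters and the probability in (2) tends to $1/2$.*

*(ii) In the second, $d_n/\lambda_1\to\infty$, $b_n/\lambda_2\to\infty$ and $\Delta_n/r_n\to1$, yet the probability in (2) tends to $0$.*

Part (ii) shows that enlarging the constant $a$ in (1) does not repair the statement. It also shows that the factor $\ln(2s_k)$ in $r_n$ cannot be replaced by one of smaller order.

## 5. Conclusions

The SROF oracle property follows from the identity (4) and tail bounds for linear functions of the noise. For MCP and SCAD with continuous noise, it holds exactly when the oracle estimator is separated with probability tending to one. Like the original theorem, this is a statement about one local minimizer. We do not study the RowFed algorithm or whether it reaches that minimizer.

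## Appendix A. Regularity Conditions

We list the parts of the conditions of Zhou et al. (2025) that we use, with their labels. Here $c_1,\dots,c_4$ and $\tau$ are positive constants, and $\varsigma_{\min},\varsigma_{\max}$ denote extreme eigenvalues.

**(C1)** $p_\lambda(0)=0$, $p_\lambda(t)/t\to\lambda$ as $t\downarrow0$, and $p_\lambda$ is constant on $[a\lambda,\infty)$.

**(C2)** Each column $\mathcal E_{\cdot l}$ satisfies $\Pr(|v^\top\mathcal E_{\cdot l}|>\|v\|x)\le2e^{-c_1x^2}$ for all $v\in\mathbb R^n$ and $x>0$.

**(C3)** (i) $d_n\gg\sqrt{s_kq/N_{\min}}$. (ii) $\ln S=O(N_{\min}^\alpha)$ for some $\alpha\in(0,1/2)$. (iv)
$$
\lambda_1\gg\frac{n}{Mg}\max\Big\{\sqrt{s_kq/N_{\min}},\ \sqrt{qN_{\min}^{\alpha-1}\ln N_{\min}}\Big\}.
$$

**(C4)** (i) $\varsigma_{\min}(\mathbb X_1^\top\mathbb X_1)\ge c_2N_{\min}$. (iii) $\|x_G\|^2=\sum_{m\in G}n_m$ for null $G$, and each row of $\mathbb X_1$ has squared norm at most $c_3q$. (iv) $\varsigma_{\max}(\mathbf X_{m1}^\top\mathbf X_{m1})\le c_4n_m$, where $\mathbf X_{m1}$ consists of the columns $j$ of $\mathbf X_m$ with $\Theta^*_{m(j)}\neq0$.

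**(C5)** (i) $\lambda_2\ge\tau\lambda_1+g^{-1}\big\{2\lambda_1\sqrt q+M^{-1}\sqrt{s_kq\ln(s_kqn)/c_1}\big\}$. (ii) $N_{\min}\gg n^{3/4}q^{1/2}$.

The original list also contains shape conditions on $p_\lambda$ and finite fourth moments, which (C2) already implies. It further bounds $p'_{\lambda_1}(d_n)$, the penalty's curvature within distance $d_n$ of $\Xi^*$, the relative sample sizes of clusters, and the correlation of null with active columns. We need none of these.

**Scaling.** As in the original, (C2) and (C4) are written for the matrices that enter the loss. One could instead impose them on the data before division by $\sqrt{n_m}$. That division preserves (C2), full rank and upper bounds on column norms, so Theorem 1(a) and Proposition 1 are unaffected. In Step 2 of Appendix B.3, $c_1$ becomes $c_1\min_m n_m$ and $c_2$ becomes $c_2/\max_m n_m$. Theorem 1(b) then holds with $r_n$ multiplied by $(\max_m n_m/\min_m n_m)^{1/2}$. The examples in Proposition 2 have $n_m=1$, so they apply under both readings.

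## Appendix B. Proof of Theorem 1

### B.1. Proof of Lemma 1

Passing from $\widetilde\Theta$ to $\widetilde\Theta+U$ changes the loss by
$$
\frac{\|\mathbf XU\|^2}{2M}-\frac{\langle R,\mathbf XU\rangle}{M}
=\frac{\|\mathbf XU\|^2}{2M}-\sum_G\sum_{m\in G}\langle z_m,|G|u_m\rangle .
$$
Since $|G|u_m=\sum_{m'\in G}(u_m-u_{m'})+\sum_{m'\in G}u_{m'}$, the inner sum equals
$$
\sum_{m,m'\in G}\langle z_m,u_m-u_{m'}\rangle+\sum_{m\in G}\langle z_G,u_m\rangle .
$$
For active $G$ we have $z_G=0$, because $(I-P)x_G=0$.

By (3), the penalties on active rows and on pairs from different clusters do not change when $U$ is small. Every other penalty term has argument zero at $\widetilde\Theta$. This proves (4), where the factor $\frac12$ accounts for ordered pairs.

Now suppose that all $z_m$ and $z_G$ have norm less than $\lambda_*$. Since $p_\lambda(t)/t\to\lambda$, for small $U$ each brace in (4) is positive unless its vector $u_m-u_{m'}$ or $u_m$ is zero, in which case it vanishes. So (4) is nonnegative. It is zero only if $U$ is constant on each cluster, $U$ vanishes on null clusters, and $\mathbf XU=0$. In that case $\mathbf XU=\mathbb X_1V$, where $V$ lists the values of $U$ on the active clusters. Full column rank gives $V=0$, and so $U=0$. ∎

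### B.2. A Tail Bound

The following standard bound allows any dependence between the responses.

**Lemma 2.** *Under (C2), if $v$ is deterministic and $\|v\|\le\rho$, then for all $t>0$,*
$$
\Pr(\|\mathcal E^\top v\|\ge t)\le3\exp\{-c_1t^2/(2q\rho^2)\}.
$$

*Proof.* Put $Z_l=c_1(v^\top\mathcal E_{\cdot l})^2/(2\rho^2)$. By (C2), $\Pr(Z_l>x)\le2e^{-2x}$, so
$$
\mathrm Ee^{Z_l}=1+\int_0^\infty e^x\Pr(Z_l>x)\,dx\le3.
$$
By convexity, $\mathrm E\exp(q^{-1}\sum_lZ_l)\le3$. Apply Markov's inequality. ∎

### B.3. Details of the Proof of Theorem 1

**Step 1: residual correlations.** Let $\nu=\max_G\|x_G\|$. The columns $x_m$, $m\in G$, have disjoint supports, so $\|x_m\|\le\nu$ as well. Since $I-P$ is a contraction, each of the at most $2Mp$ vectors $z_m,z_G$ has the form $\mathcal E^\top v$ with $v$ deterministic and $\|v\|\le\nu/(Mg)$. By Lemmas 1 and 2, the probability in (a) is at most
$$
6Mp\,\exp\Big\{-\frac{c_1(Mg\lambda_*)^2}{2q\nu^2}\Big\}. \tag{5}
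$$
Now $\nu^2\le\max\{1,c_4\}\,n$ by (C4)(iii)–(iv), and $\lambda_*\ge\min\{1,\tau/2\}\lambda_1$ by (C5)(i). Hence (C3)(iv) gives
$$
\frac{(Mg\lambda_*)^2}{q\nu^2}\gg nN_{\min}^{\alpha-1}\ln N_{\min}\ge N_{\min}^\alpha\ln N_{\min}.
$$
On the other hand, $\ln(Mp)\le\ln n+\ln S=O(N_{\min}^\alpha)$ by (C5)(ii) and (C3)(ii). So (5) tends to zero, which proves (a).

**Step 2: separation.** For active $G$, let $v_G$ be the corresponding column of $\mathbb X_1(\mathbb X_1^\top\mathbb X_1)^{-1}$. Then $\widetilde\Xi_G-\Xi_G^*=\mathcal E^\top v_G$. The number $\|v_G\|^2$ is a diagonal entry of $(\mathbb X_1^\top\mathbb X_1)^{-1}$, so it is at most $1/(c_2N_{\min})$. Null clusters have no error.

If every error has norm less than $\Delta_n/2$, the triangle inequality gives (3). By Lemma 2,
$$
\Pr(\widetilde\Theta\text{ is not separated})\le3s_k\exp\Big\{-\frac{c_1c_2N_{\min}\Delta_n^2}{8q}\Big\}
=3s_k\,(2s_k)^{-c_1c_2\Delta_n^2/(8r_n^2)}\to0 .
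$$
Together with (a), this proves (b). ∎

## Appendix C. Proofs of Corollary 1 and Theorem 2

### C.1. Proof of Corollary 1

Since $\ln(2s_k)\le s_k$, condition (C3)(i) gives $d_n\gg r_n$. Therefore
$$
2d_n-a\lambda_1>2(1-a/a')d_n\gg r_n,\qquad b_n-a\lambda_2>(a'-a)\lambda_2\gg r_n,
$$
and Theorem 1(b) applies. If $s_k$ is bounded, then $r_n\asymp\sqrt{q/N_{\min}}$. If $n\gtrsim Mg$, then (C5)(i) and (C3)(iv) give $\lambda_2\ge\tau\lambda_1\gg\sqrt{s_kq/N_{\min}}\ge r_n$. ∎

### C.2. Proof of Theorem 2

We may replace $\widehat\Theta$ by $\widetilde\Theta$. By (C4), $h:=\max_iP_{ii}\le c_3q/(c_2N_{\min})$. This tends to zero, because (C5)(ii) and $N_{\min}\le n$ give $q\ll N_{\min}^{1/2}$.

Let $v$ be the unit vector in the direction of $\mathbb X_1(\mathbb X_1^\top\mathbb X_1)^{-1}a_n$. Since $v=Pv$, the Cauchy–Schwarz inequality gives $v_i^2\le P_{ii}\le h$. With $\sigma$ in place of $\widehat\sigma$, the statistic is
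$$
\sigma^{-1}\sum_{i,l}v_ic_{nl}\mathcal E_{il}.
$$
Its terms are independent and centered, and their variances sum to one. By (C2) the fourth moments of the $\mathcal E_{il}$ are uniformly bounded, and $\sum_{i,l}v_i^4c_{nl}^4\le h\to0$. Lyapunov's central limit theorem gives the normal limit.

Finally, $nq\,\widehat\sigma^2=\|\mathcal E\|^2-\|P\mathcal E\|^2$. Chebyshev's inequality gives $\|\mathcal E\|^2/(nq)\to\sigma^2$ in probability, while
$$
\mathrm E\|P\mathcal E\|^2/(nq)=\sigma^2\operatorname{tr}(P)/n\le\sigma^2h\to0 .
$$
So $\widehat\sigma\to\sigma$ in probability, and Slutsky's lemma completes the proof. ∎

## Appendix D. Proofs of Propositions 1 and 2

### D.1. Proof of Proposition 1

MCP and SCAD are differentiable on $(0,\infty)$, with $p_\lambda'>0$ on $(0,a\lambda)$ and $p_\lambda'=0$ afterwards. Since $\langle R,\mathbf X\widetilde\Theta\rangle=0$,
$$
\frac{d}{dt}Q(t\widetilde\Theta)\Big|_{t=1}=\sum_w w\,p_\lambda'(w).
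$$
The sum runs over the nonzero arguments $w$ of the penalty terms at $\widetilde\Theta$, each with its own $\lambda\in\{\lambda_1,\lambda_2\}$. At a local minimizer this derivative is zero, so no $w$ lies in $(0,a\lambda)$.

The vectors $v_G$ are linearly independent, and each variable has at most one null cluster. Hence each vector in (3) is a constant plus $\mathcal E^\top v$ with $v\ne0$, and so has a density. Almost surely its norm is neither $0$ nor $a\lambda$. Local minimality therefore implies (3) almost surely, and Theorem 1(a) gives the stated equality. ∎

### D.2. Proof of Proposition 2

Take $p=q=1$, $n_m=1$, $\mathbf X_m=1$, and independent standard normal errors. Use $K$ clusters of $N$ clients each, with true values $1+b,1+2b,\dots,1+Kb$. Then
$$
M=n=KN,\quad g=N_{\min}=N,\quad S=s_k=K,\quad b_n=b,\quad d_n>1/2,
$$
and the oracle values are the cluster means. Let $N\to\infty$, set $\lambda_1=1/N$, and choose

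- for (i): $K=2$, $\lambda_2=N^{-1/4}$ and $b=a\lambda_2+1/N$;
- for (ii): $K=\lfloor N^{1/4}\rfloor$, $\lambda_2=(\ln K)^{1/4}/\sqrt N$ and $b=\sqrt{(\ln K)/N}$.

**The hypotheses hold.** For large $N$, conditions (1), (C1), (C2) and (C3)(i)–(ii) are immediate. Condition (C3)(iv) reduces to $K/N\to0$ and $N^{\alpha-1}\ln N\to0$. Condition (C4) holds with $c_2=c_3=c_4=1$, since $\mathbb X_1^\top\mathbb X_1=NI$. The right side of (C5)(i) is $O(1/N)$, and (C5)(ii) reduces to $K^3\ll N$.

The original conditions omitted from Appendix A hold too. MCP and SCAD have the required shape. Since $d_n>a\lambda_1$, the penalty derivatives that those conditions bound are zero. The clusters have equal sizes, and there are no null columns.

By Proposition 1, it remains to find the probability of separation.

**Case (i).** Both cluster means exceed $a\lambda_1$ with probability tending to one. Their difference is $D\sim\mathcal N(a\lambda_2+1/N,\,2/N)$, so $\Pr(|D|>a\lambda_2)\to1/2$.

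**Case (ii).** The three stated limits follow from the choice of parameters. Form $\lfloor K/2\rfloor$ disjoint pairs of consecutive clusters. The differences $D_i$ of their means are independent, and $\sqrt N D_i\sim\mathcal N(\sqrt{\ln K},2)$. For $K\ge3$, this normal density is at least $(4\pi)^{-1/2}K^{-1/4}$ on $(0,1)$. For large $N$ we have $a\lambda_2\sqrt N\ge1$, so separation fails as soon as some $\sqrt ND_i$ lies in $(0,1)$. Hence
$$
\Pr(\widetilde\Theta\text{ is separated})\le\big\{1-(4\pi)^{-1/2}K^{-1/4}\big\}^{\lfloor K/2\rfloor}\to0 . \qquad\blacksquare
$$
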